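# ON THE TYPICAL BEHAVIOR OF LEAST SQUARES IN COMPACT HYPOTHESIS SPACES

Claude

*Autonomous unpublished manuscript*

## Introduction

(1) Cucker and Smale [8] fix a compact set $\mathcal H$ of continuous functions and ask how fast the least squares fit $f_{\mathbf z}$ to $m$ examples approaches the best function $f_{\mathcal H}$ in $\mathcal H$. Their estimates hold for all measures $\rho$ at once, and so they describe the worst one. The sharpest of them assumes that $\mathcal H$ is convex, and Remark 13 of their Chapter I suggests that the inequality behind it may hold more widely. Here we ask what happens for a typical measure.

We work in their general setting. The outputs are bounded, and $\mathcal H$ is an arbitrary closed subset of a compact, convex, symmetric set in $\mathcal C(X)$ whose entropy numbers are $O(k^{-\ell})$. We vary the regression function by adding a continuous function $g$ to the outputs. "Almost every $g$" means outside a Haar null set. No assumption is made on the distribution of the inputs. We prove the following.

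(a) If $\ell>1$, then for almost every $g$ the expected sample error is $O(1/m)$, with no logarithmic factor. The constant has a tail bound under small random perturbations which is uniform over $\rho$ (Theorem A).

(b) If $\ell>1$, then for almost every $g$ the function $\sqrt m\,(f_{\mathbf z}-f_{\mathcal H})$ is asymptotically Gaussian in $\mathcal L^2_\rho(X)$. Moreover, $m$ times the sample error converges in law to a weighted sum of $\chi^2$ variables. The limits may be degenerate (Theorem B).

(c) If $1/2<\ell\le1$, then for almost every $g$ the expected sample error is $O(m^{-\alpha})$ for all $\alpha<\ell$ (Theorem C). For each such $\ell$ there is an example in which no algorithm with values in $\mathcal H$ achieves $O(m^{-\ell})$ for almost every $g$ (Theorem D).

Thus, for $\ell>1/2$, the typical exponent is $\min\{1,\ell\}$. The worst-case exponent is $1/2$ without convexity, and $2\ell/(2\ell+1)$ with it [16], [22]. Above the threshold $\ell=1$, least squares typically obeys the laws of a regular parametric model, although $\mathcal H$ may be infinite dimensional, nonconvex and nowhere smooth.

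These statements concern the sample error only. A typical regression function lies outside $\mathcal H$, and we claim nothing about the approximation error.

(2) Three cases show what is involved.

**Case 1.** Let $\mathcal H$ be a ball in a space of dimension $N$, with $f_{\mathcal H}$ in its interior. Then (b) is the classical theory of linear least squares, with at most $N$ terms in the sum.

**Case 2.** Let $\mathcal H$ consist of the constants $\pm1$, and let $\theta$ be the mean output. When $|\theta|$ is of order $m^{-1/2}$, the sample error can be of the same order. For fixed $\theta\ne0$ it decays much faster. The difficulty is measured by $1/|\theta|$, the inverse of the distance to a tie.

**Case 3.** Let $\mathcal H$ be any closed subset of a ball in the Sobolev space $H^s(X)$, where $X\subset\mathbb R^n$ and $s>n$. Now ties may be dense, and there are infinitely many directions in which to fit the noise. Nevertheless (a) and (b) hold.

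(3) Lee, Bartlett and Williamson [16] showed that convexity is essentially necessary for fast rates that are uniform in $\rho$. Mendelson [19] obtained fast rates without convexity when the target stays away from the ties. Ties can, however, be dense even in the plane [27]. Other fast rates and limit laws assume finite dimension together with curvature or regularity at the minimizer [11], [10], [25]; see also [26].

That second-order regularity is typical in finite dimension goes back to Alexandrov [1] and Asplund [3]. Related results for linear perturbations appear in [14], and [14] includes a quantitative form of Alexandrov's theorem. In infinite dimension there are almost everywhere differentiability theorems along vectors of the space [20], [4]. They do not suffice here, because the sampling noise resembles white noise and is not such a vector. To our knowledge (a)–(c) are new. The form of Theorem A follows the smoothed analysis of condition numbers [23], [5].

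The proofs have two main ingredients. One is a measure, built from entropy numbers alone, which is almost invariant under translation by $\mathcal H$. The other is a maximal inequality with no dependence on dimension.

# Chapter I: Effective Dimension

## 1. A formal setting: Hypothesis spaces, perturbations and null sets

Let $X$ be a compact metric space. Let $\rho$ be a Borel probability measure on $Z=X\times\mathbb R$ under which $y$ is bounded, and let $\rho_X$ be its marginal on $X$. We write $\langle\ ,\ \rangle_\rho$ and $\|\ \|_\rho$ for the inner product and norm of $\mathcal L^2_\rho(X)=L^2(\rho_X)$. For a sample $\mathbf z$ of $m$ independent examples put

$$\mathcal E(f)=\int_Z(f(x)-y)^2d\rho,\qquad \mathcal E_{\mathbf z}(f)=\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2 .$$

Let $f_{\mathcal H}$ and $f_{\mathbf z}$ be any minimizers of these over $\mathcal H$, the latter chosen measurably. Put $\mathcal E_{\mathcal H}(f)=\mathcal E(f)-\mathcal E(f_{\mathcal H})$. The *sample error* is $\mathcal E_{\mathcal H}(f_{\mathbf z})$. We let $M$ be such that $|f(x)-y|\le M$ almost everywhere, for all $f\in\mathcal H$. For a function $u$ on $Z$ put

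$$\Delta_{\mathbf z}(u)=\frac1m\sum_{i=1}^m u(z_i)-\int_Z u\,d\rho .$$

For a subset $T$ of a Banach space, the *entropy number* $e_k(T)$ is the infimum of the radii for which $2^{k-1}$ balls cover $T$. A *body* is a compact convex set symmetric about the origin. Throughout, $\mathcal H$ is a nonempty closed subset of a body $B\subset\mathcal C(X)$ with

$$e_k(B)\le Rk^{-\ell}\qquad(k\ge1).\tag{1}$$

In particular the elements of $B$ have norm at most $R$. When $\ell>1$ we put $\ell'=(\ell+1)/2>1$ and $\vartheta=(\ell-1)/(2\ell)$, so that

$$\min\{\eta,Rk^{-\ell}\}\le\eta^{\vartheta}R^{1-\vartheta}k^{-\ell'}.\tag{2}$$

The letter $C$ denotes constants which may change from line to line. The constants $C_\ell$ depend only on $\ell$.

For $g\in\mathcal C(X)$, let $\rho_g$ be the law of $(x,y+g(x))$. It has the same marginal as $\rho$, and its regression function is that of $\rho$ plus $g$.

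A Borel set $N\subset\mathcal C(X)$ is *null* if some Borel probability measure $\mu$ on $\mathcal C(X)$ satisfies $\mu(N-g_0)=0$ for all $g_0$. We then say that $\mu$ is a *witness* for $N$. Null sets have empty interior and are closed under countable unions. In finite dimension they are exactly the Borel sets of Lebesgue measure zero [7], [13]. A property holds for *almost every* $g$ if it holds outside a null set.

**Example 1** (Sobolev spaces). Let $X\subset\mathbb R^n$ be a compact domain with smooth boundary. For $s>n/2$, a ball of $H^s(X)$ satisfies (1) with $\ell=s/n$ [8, Chapter I, Section 6]. So $\ell>1$ means $s>n$.

**Example 2** (Kernels). On such a domain, the balls of the Hilbert space of a $\mathcal C^\infty$ Mercer kernel satisfy (1) for every $\ell$, with $R$ depending on $\ell$ [8, Chapter III, Section 5].

**Example 3** (Neural networks). Fix an architecture and a $\mathcal C^\infty$ activation, and let the weights range over a compact set. The resulting functions form a compact set which is bounded in every $H^s(X)$. So Example 1 applies with any $\ell$, whatever the singularities of the parametrization.

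## 2. Estimating the sample error

Let $\nu$ be a Borel probability measure on $X$. Let $W$ be white noise on $L^2(\nu)$, that is, the centered Gaussian process with $\mathbf E\,W(f)W(f')=\langle f,f'\rangle_\nu$. Expected suprema involving $W$ are understood as suprema over finite index sets.

Let $U:\mathcal H\to[0,\infty)$ be continuous and vanish at some $f_0$. Let $S$ be a bounded operator on $\mathcal C(X)$ which induces a self-adjoint operator on $L^2(\nu)$ with $0\le S\le\mathrm{Id}$. Define

$$\psi_S(t)=\mathbf E\sup_{f\in\mathcal H}\Big(2\sqrt t\,W(S^{1/2}f)-U(f)\Big),\qquad D_S=\sup_{t>0}\frac{\psi_S(t)}{t}.\tag{3}$$

The function $\psi_S$ is nonnegative and nondecreasing, since it is convex in $\sqrt t$ and minimal at $0$. It is a Gaussian offset complexity of the kind used in [6], [17].

The *effective dimension* $D(\rho)$ is $D_S$ for $\nu=\rho_X$, $U=\mathcal E_{\mathcal H}$ and $S=\mathrm{Id}$. In Case 1 it is the dimension of the space in $\mathcal L^2_\rho(X)$. In Case 2 it is a constant times $1/|\theta|$. So it serves both as a dimension and as a condition number.

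**Theorem A.** *Assume (1) with $\ell>1$.*

(i) *Suppose $D=D(\rho)<\infty$. Then $\|f-f_{\mathcal H}\|_\rho^2\le2\pi D\,\mathcal E_{\mathcal H}(f)$ for all $f\in\mathcal H$. For all $m\ge1$ and $0<\delta<1$, with probability at least $1-\delta$,*

$$\mathcal E_{\mathcal H}(f_{\mathbf z})\le C_\ell\,\frac{M^2D+MR}{m}\,\ln\frac3\delta .$$

(ii) *For every $\tau>0$ there is a probability measure $\mu$ on $\mathcal C(X)$, depending only on $B$, $\ell$, $R$ and $\tau$, such that $\int\|g\|_\infty d\mu\le\tau$ and, for all $\mathcal H\subset B$, all $\rho$ and all $\lambda>0$,*

$$\mu\{g\mid D(\rho_g)>\lambda\}\le\frac{C_\ell R}{\tau\lambda}.$$

*In particular, for every $\rho$ and almost every $g$, the expected sample error for $\rho_g$ is $O(1/m)$.*

We prove (i) now and (ii) in Section 4.

**Lemma 1.** *Suppose $D>0$, $t_0\ge0$, and $\psi_S(t)\le Dt$ for all $t\ge t_0$. Then, for $s>0$ with $s\ge Dt_0$,*

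$$\mathbf E\sup_{U(f)\le s}W(S^{1/2}f)\le\sqrt{Ds}.$$

*Moreover, if $D_S<\infty$, then for all $f\in\mathcal H$,*

$$\|S^{1/2}(f-f_0)\|_\nu^2\le2\pi D_S\,U(f).\tag{4}$$

*Proof.* The expected supremum is at most $(s+\psi_S(t))/(2\sqrt t)$. Take $t=s/D$.

For (4), restrict the supremum to $\{f_0,f\}$, where its expectation is $\|S^{1/2}(f-f_0)\|_\nu/\sqrt{2\pi}$. Then let $s\downarrow U(f)$ and $D\downarrow D_S$. □

We use two results on chaining. For a finite pseudometric space $(T,d)$ put

$$\gamma_a(T,d)=\inf\sup_{f\in T}\sum_{n\ge0}2^{n/a}d(f,T_n),$$

the infimum being over subsets $T_n\subset T$ with $|T_0|=1$ and $|T_n|\le2^{2^n}$.

The first is Talagrand's theorem [24]. If $d$ is the $L^2$ distance of a centered Gaussian process, then $\gamma_2(T,d)$ is at most a universal constant times the expected supremum of the process.

The second is Theorem 3.5 of Dirksen [9]. Suppose a process satisfies, for all $f,f'\in T$ and $q\ge0$,

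$$\operatorname{Prob}\{|Y_f-Y_{f'}|>\sqrt q\,d_2(f,f')+q\,d_1(f,f')\}\le2e^{-q}.$$

Then, for $q\ge1$, with probability at least $1-e^{-q}$,

$$\sup_{f\in T}|Y_f-Y_{f_0}|\le C\big(\sqrt q\,\gamma_2(T,d_2)+q\,\gamma_1(T,d_1)\big).$$

Here $C$ is universal, and we have bounded the diameters in his statement by $2\gamma_2$ and $2\gamma_1$.

For $T\subset\mathcal C(X)$ put $\beta(T)=\sum_{n\ge0}2^ne_{2^n}(T)$. If (1) holds with $\ell>1$, then $\beta(B)\le C_\ell R$.

**Lemma 2.** *Suppose $\psi_S(t)\le Dt$ for all $t\ge t_0$. Let $f_0\in T\subset\mathcal H$. Let $u_f$, $f\in T$, be measurable functions on a probability space $(Z,\rho)$ with $u_{f_0}=0$, such that*

$$\|u_f-u_{f'}\|_{L^2(\rho)}\le b\|S^{1/2}(f-f')\|_\nu,\qquad|u_f-u_{f'}|\le b\|S(f-f')\|_\infty,$$

*the latter on a fixed set of full measure. Let $0<\eta\le1$ and $q\ge1$. Then, with probability at least $1-2e^{-q}$, for all $f\in T$,*

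$$|\Delta_{\mathbf z}(u_f)|\le\eta U(f)+Dt_0+\frac{Cq}{m}\Big(\frac{b^2D}{\eta}+b\,\beta(S(T))\Big),$$

*where $C$ is universal.*

*Proof.* By a limiting argument we may assume that $T$ is finite and $b,D>0$. Write $\beta=\beta(S(T))$ and $K=b^2D/\eta+b\beta$.

By Bernstein's inequality, $Y_f=\Delta_{\mathbf z}(u_f)$ satisfies Dirksen's hypothesis with

$$d_2=b\sqrt{2/m}\,\|S^{1/2}(f-f')\|_\nu,\qquad d_1=(2b/m)\|S(f-f')\|_\infty .$$

Let $s>0$ with $s\ge Dt_0$, and consider the set $T\cap\{U\le s\}$. On it $\gamma_2\le Cb\sqrt{Ds/m}$, by Lemma 1 and Talagrand's theorem. Also $\gamma_1\le Cb\beta/m$, by taking nets for the $T_n$. Hence, for $q'\ge1$, with probability at least $1-e^{-q'}$, the supremum of $|Y_f|$ on this set is at most

$$Cb\sqrt{Dsq'/m}+Cb\beta q'/m\le\eta s/4+C_1Kq'/m .$$

Put $s_0=Dt_0+4C_1Kq/(\eta m)$. For each $j\ge0$ apply this bound with $s=2^js_0$ and $q'=q+j\le2^jq$. With probability at least $1-2e^{-q}$, for every $j$, we get $|Y_f|\le\eta2^{j-1}s_0$ whenever $U(f)\le2^js_0$. The least such $j$ gives $|Y_f|\le\eta\max\{U(f),s_0/2\}$. □

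*Proof of Theorem A(i).* The first inequality is (4). For the second, apply Lemma 2 to $u_f=(f(x)-y)^2-(f_{\mathcal H}(x)-y)^2$, with $T=\mathcal H$, $S=\mathrm{Id}$, $b=2M$, $t_0=0$ and $\eta=1/2$. Since

$$\mathcal E_{\mathcal H}(f_{\mathbf z})+\big(\mathcal E_{\mathbf z}(f_{\mathcal H})-\mathcal E_{\mathbf z}(f_{\mathbf z})\big)=-\Delta_{\mathbf z}(u_{f_{\mathbf z}}),$$

we obtain, with probability at least $1-2e^{-q}$,

$$\tfrac12\mathcal E_{\mathcal H}(f_{\mathbf z})+\big(\mathcal E_{\mathbf z}(f_{\mathcal H})-\mathcal E_{\mathbf z}(f_{\mathbf z})\big)\le C_\ell\,q\,\frac{M^2D+MR}{m}.\tag{5}$$

Both terms on the left are nonnegative. Take $q=\ln(3/\delta)$. □

## 3. Measures from entropy numbers

A Borel probability measure $\mu$ on a separable Banach space is *$L$-regular along* a set $B$ if

$$\int G(g+tf)\,d\mu(g)\le e^{L|t|}\int G(g)\,d\mu(g)$$

for all $f\in B$, all $t\in\mathbb R$ and all Borel $G\ge0$. It is enough to check this for bounded continuous $G$. The property is preserved by convolution with any probability measure.

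Such measures are the additive noises of differential privacy. Constructions in finite dimension and in Hilbert space are given in [12] and [18]. We need one that uses only entropy numbers.

**Proposition 1.** *Let $B$ be a body in a separable Banach space $\mathbb F$, satisfying (1) with $\ell>1$. For every $\tau>0$ there is a probability measure $\mu$ on $\mathbb F$ with $\int\|g\|d\mu\le\tau$ which is $(C_\ell R/\tau)$-regular along $B$.*

*Proof.* By scaling, it is enough to take $R=1$ and to find a $C_\ell$-regular measure with $\int\|g\|d\mu\le C_\ell$.

*Step 1: $B$ spans a space of finite dimension $d$.* All integrals in this step are over that space. Choose an integer $N$ with $4N^{1-\ell}\le1/2$, and put

$$\varepsilon_j=3N^{-j\ell},\qquad L_j=4^{-j},\qquad\Lambda_j=\frac{L_j}{4\varepsilon_j}=\frac1{12}\Big(\frac{N^\ell}{4}\Big)^j .$$

The numbers $\Lambda_j$ increase to infinity. Let $|\ |_j$ be the norm with unit ball $B_j=B\cap\{\|v\|\le\varepsilon_j\}$. Then $B_0=B$ and $\|v\|\le\varepsilon_j|v|_j$.

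By (1), $B_j$ is covered by at most $2^{N^{j+1}}$ sets of diameter at most $\varepsilon_{j+1}$. Choose one point of $B_j$ in each set that meets it, and call the resulting set $F_j$. Every $v\in B_j$ then has some $a\in F_j$ with $v-a\in2B$ and $\|v-a\|\le\varepsilon_{j+1}$. Hence $|v-a|_{j+1}\le2$.

We construct, by downward induction on $j$, positive probability densities $p_j$ such that $\ln p_j$ is $L_j$-Lipschitz for $|\ |_j$. We keep track of

$$m_j=\frac1{\Lambda_j}\ln\int e^{\Lambda_j\|v\|}p_j(v)\,dv .$$

To start, take $J$ large and $p_J(v)$ proportional to $e^{-2\Lambda_J\|v\|}$. The Lipschitz condition holds, and $m_J=d\ln2/\Lambda_J\le1$.

Given $p_{j+1}$, define

$$\tilde p(v)=\sup_h\ p_{j+1}(v-h)\,e^{-L_j|h|_j}.$$

Then $\tilde p\ge p_{j+1}$, and $\ln\tilde p$ is $L_j$-Lipschitz for $|\ |_j$.

Put $\sigma=4/L_j$. Suppose $(n-1)\sigma\le|h|_j\le n\sigma$ with $n\ge1$. There is $a\in F_j$ with $|h-n\sigma a|_{j+1}\le2n\sigma$. Therefore

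$$p_{j+1}(v-h)\le e^{2n}p_{j+1}(v-n\sigma a),\qquad e^{-L_j|h|_j}\le e^{4-4n}.$$

It follows that

$$\tilde p(v)\le\sum_{n\ge1}\sum_{a\in F_j}e^{4-2n}\,p_{j+1}(v-n\sigma a).$$

Now $\Lambda_j\|n\sigma a\|\le n$. Using Jensen's inequality and $\Lambda_j\le\Lambda_{j+1}$, we get

$$\int e^{\Lambda_j\|v\|}\tilde p\le|F_j|\sum_{n\ge1}e^{4-n}\int e^{\Lambda_j\|v\|}p_{j+1}\le e^{4+N^{j+1}}e^{\Lambda_jm_{j+1}}.$$

Put $p_j=\tilde p/\int\tilde p$. Since $\int\tilde p\ge1$,

$$m_j\le m_{j+1}+\frac{5N^{j+1}}{\Lambda_j}\le m_{j+1}+60N\,2^{-j}.$$

Thus $\int\|v\|p_0\le m_0\le1+120N$. The measure with density $p_0$ is $1$-regular along $B$. Neither bound depends on $d$.

*Step 2: the general case.* Let $G_i\subset B$ be a finite $2^{-i}$-net of $B$, with $G_0=\{0\}$. For $i\ge1$ put

$$B^{(i)}=2B\cap\operatorname{span}(G_i\cup G_{i-1})\cap\{\|v\|\le3\cdot2^{-i}\}.$$

Every $f\in B$ is a convergent sum $\sum_ih_i$ with $h_i\in B^{(i)}$, the $h_i$ being differences of successive net points.

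By (2), $e_k(B^{(i)})\le3\cdot2^{-i\vartheta}k^{-\ell'}$. So Step 1, with exponent $\ell'$, gives independent random vectors $g_i$ such that $\mathbf E\|g_i\|\le2^{-i\vartheta/2}$ and the law of $g_i$ is $C_\ell2^{-i\vartheta/2}$-regular along $B^{(i)}$.

The sum $g=\sum g_i$ converges almost surely, and $\mathbf E\|g\|\le C_\ell$. For bounded continuous $G\ge0$,

$$\mathbf E\,G\Big(\sum_{i\le n}(g_i+th_i)\Big)\le e^{C_\ell|t|}\,\mathbf E\,G\Big(\sum_{i\le n}g_i\Big).$$

Let $n\to\infty$. □

## 4. A maximal inequality

Let $V:\mathcal H\to\mathbb R$ be continuous. For $g\in\mathcal C(X)$ put

$$\varphi(g)=\max_{f\in\mathcal H}\big(2\langle g,f\rangle_\nu-V(f)\big),\qquad U_g(f)=V(f)-2\langle g,f\rangle_\nu+\varphi(g).$$

Let $\psi_{S,g}$ and $D_S(g)$ be given by (3) with $U=U_g$. They are lower semicontinuous in $g$, hence Borel. If $\nu=\rho_X$ and $V=\mathcal E$, then $U_g$ is the function $\mathcal E_{\mathcal H}$ of the measure $\rho_g$.

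**Proposition 2.** *If $\mu$ is $L$-regular along $S(\mathcal H)$, then, for all $t,\lambda>0$,*

$$\int\psi_{S,g}(t)\,d\mu(g)\le Lt,\qquad\mu\{g\mid D_S(g)>\lambda\}\le\frac L\lambda .$$

The second inequality is a relative of Hopf's maximal ergodic theorem [15]. Our proof uses the recursion of optimal stopping.

*Proof.* Suppose first that $\mathcal H=\{f_1,\dots,f_N\}$. Put $\theta(g)=(2\langle g,f_i\rangle_\nu)_{i\le N}$. Let $P_t$ be convolution on $\mathbb R^N$ with the law of $(2\sqrt t\,W(S^{1/2}f_i))_{i\le N}$. The generator of this semigroup is

$$\mathcal A=2\sum_{i,j}\langle Sf_i,f_j\rangle_\nu\,\partial_i\partial_j .$$

Let $\mathcal U$ be the class of convex functions on $\mathbb R^N$ which are nondecreasing in each coordinate and satisfy $u(\theta+c\mathbf 1)=u(\theta)+c$. These functions are Lipschitz. The class is closed under maxima, addition of constants, mollification and $P_t$. We claim that, for $u\in\mathcal U$,

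$$P_tu\ge u,\qquad\int(P_tu-u)(\theta(g))\,d\mu(g)\le Lt.\tag{6}$$

The first inequality is Jensen's. For the second we may assume, by mollification, that $u$ is smooth with bounded derivatives of all positive orders. The functions $\partial_iu$ are nonnegative and sum to $1$. Also

$$\mathcal Au(\theta(g))=\sum_i\frac{d}{ds}\Big|_{s=0}\partial_iu\big(\theta(g+sSf_i)\big).$$

By regularity, the integral of the $i$th term is at most $L\int\partial_iu(\theta(g))d\mu$. Hence $\int\mathcal Au(\theta(g))d\mu\le L$. Apply this to $P_su$ and integrate over $0\le s\le t$ to get (6).

Let $u_0(\theta)=\max_i(\theta_i-V(f_i))$. Then $u_0\in\mathcal U$ and

$$\psi_{S,g}(t)=(P_tu_0-u_0)(\theta(g)).$$

So (6) gives the first assertion.

For the second, fix $\delta>0$ and define

$$u_{n+1}=\max\{u_0,\ P_\delta u_n-\lambda\delta\}.$$

By induction, $u_n\in\mathcal U$, $u_n\le u_{n+1}$, and $u_n\ge P_{k\delta}u_0-\lambda k\delta$ for $0\le k\le n$. At a point where $u_n>u_0$ we have

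$$u_n=P_\delta u_{n-1}-\lambda\delta\le P_\delta u_n-\lambda\delta .$$

Thus (6), applied to $u_n$, gives $\lambda\delta\,\mu\{g\mid u_n(\theta(g))>u_0(\theta(g))\}\le L\delta$. This set contains every $g$ with $\psi_{S,g}(k\delta)>\lambda k\delta$ for some $k\le n$. Let $n\to\infty$, then let $\delta\to0$ through powers of $2$. Continuity in $t$ gives the second assertion.

For general $\mathcal H$, take increasing finite subsets with dense union. The corresponding functions $\psi_{S,g}(t)$ converge pointwise to the one for $\mathcal H$. In particular, if $D_S(g)>\lambda$, the same holds for all sufficiently large subsets. Both assertions now follow from Fatou's lemma. □

*Proof of Theorem A(ii).* Take $\mu$ from Proposition 1 and apply Proposition 2 with $S=\mathrm{Id}$. Since the bound also holds for each $\rho_{g_0}$, the measure $\mu$ is a witness for $\{g\mid D(\rho_g)=\infty\}$. The last assertion of the theorem follows by integrating the bound in (i). □

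**Remark 1.** The order $1/(\tau\lambda)$ cannot be improved, even in Case 2. Any $\mu$ with $\int\|g\|_\infty d\mu\le\tau$ gives mass at least $1/2$ to the functions whose mean lies in $[-2\tau,2\tau]$. For $\varepsilon\le\tau$, some interval of length $\varepsilon$ then has mass at least a constant times $\varepsilon/\tau$. One can choose $\rho$ so that this interval contains the tie.

**Remark 2.** The perturbation in Theorem A may be taken smooth if $B$ is smooth enough. Proposition 1 applies in any separable Banach space embedded in $\mathcal C(X)$ in which (1) holds with $\ell>1$. In Examples 2 and 3 one may thus make $g$ small in any prescribed Sobolev norm, at the price of a larger constant.

# Chapter II: The Limit Law

## 1. Asymptotic normality

Let $r=y-f_{\mathcal H}(x)$ be the residual. For $h\in\mathcal L^2_\rho(X)$ put

$$\zeta_m(h)=\sqrt m\,\Delta_{\mathbf z}(rh).$$

Then $\mathbf E\,\zeta_m(h)^2\le M^2\|h\|_\rho^2$. We write $o_P(1)$ for a term which tends to zero in probability as $m\to\infty$.

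**Theorem B.** *Assume (1) with $\ell>1$, and let $\rho$ be given. For almost every $g$, the following holds for the measure $\rho_g$.*

*The target $f_{\mathcal H}$ is unique in $\mathcal L^2_\rho(X)$. There is a positive semidefinite operator $A$ on $\mathcal L^2_\rho(X)$ of finite trace, with eigenvalues $a_k$ and orthonormal eigenfunctions $\phi_k$, such that*

$$\Big\|\sqrt m\,(f_{\mathbf z}-f_{\mathcal H})-\sum_ka_k\zeta_m(\phi_k)\phi_k\Big\|_\rho=o_P(1).$$

*Each of $m\,\mathcal E_{\mathcal H}(f_{\mathbf z})$ and $m(\mathcal E_{\mathbf z}(f_{\mathcal H})-\mathcal E_{\mathbf z}(f_{\mathbf z}))$ equals*

$$\sum_ka_k\zeta_m(\phi_k)^2+o_P(1).$$

*Consequently $\sqrt m\,(f_{\mathbf z}-f_{\mathcal H})$ converges in law to a centered Gaussian vector of $\mathcal L^2_\rho(X)$, and $m\,\mathcal E_{\mathcal H}(f_{\mathbf z})$ converges in law to a weighted sum of independent $\chi^2_1$ variables. With $d=\sum_ka_k\operatorname{Var}(r\phi_k)$,*

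$$\mathbf E\,\mathcal E_{\mathcal H}(f_{\mathbf z})=\frac dm+o\Big(\frac1m\Big),\qquad\mathbf E\big(\mathcal E(f_{\mathbf z})-\mathcal E_{\mathbf z}(f_{\mathbf z})\big)=\frac{2d}m+o\Big(\frac1m\Big).$$

In Case 1, $A$ is the orthogonal projection onto the linear space. In Case 2, $A=0$. The last formula is the one behind the information criteria of Akaike and Takeuchi.

Finite effective dimension gives the right order of magnitude but not a limit. We must also show that no part of the dimension escapes to infinitely fine scales.

## 2. Two properties of almost every measure

We first construct approximations of the identity which behave well in both $\mathcal C(X)$ and $\mathcal L^2_\rho(X)$.

Let $(\pi_i)$ be a finite continuous partition of unity on $X$, with no $\pi_i$ identically zero. Let $\nu_i$ be the normalization of $\pi_i\rho_X$. If $\int\pi_id\rho_X=0$, let $\nu_i$ instead be a point mass in $\{\pi_i>0\}$. Put

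$$Qf=\sum_i\pi_i\int f\,d\nu_i .$$

This operator has finite rank and norm $1$ on $\mathcal C(X)$. On $\mathcal L^2_\rho(X)$ it is self-adjoint, and

$$0\le\langle Qf,f\rangle_\rho=\sum_i\frac{\langle\pi_i,f\rangle_\rho^2}{\int\pi_id\rho_X}\le\|f\|_\rho^2$$

by Cauchy–Schwarz. The sum here is over the $\pi_i$ with nonzero integral. Finally, $\|f-Qf\|_\infty$ is at most the largest oscillation of $f$ on a set $\{\pi_i>0\}$.

The set $B$ is equicontinuous. By (2) we can therefore choose such operators $Q_n$, with mesh tending to zero, so that $S_n=\mathrm{Id}-Q_n$ satisfies

$$e_k(S_n(B))\le8^{-n}k^{-\ell'}\qquad(k\ge1).$$

Then $\beta(S_n(B))\to0$, and $S_n\to0$ strongly on $\mathcal L^2_\rho(X)$. These operators depend on $\rho$ only through $\rho_X$.

In the rest of this chapter $\nu=\rho_X$ and $V=\mathcal E$.

**Lemma 3.** *For almost every $g$, $D(\rho_g)<\infty$ and $D_{S_n}(g)\to0$.*

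*Proof.* The first statement was proved in Theorem A. For the second, Proposition 1 gives independent $g_n$ with $\mathbf E\|g_n\|_\infty\le2^{-n}$, whose laws are $C_\ell4^{-n}$-regular along $S_n(B)$. The law $\mu$ of $\sum g_n$ has all of these regularity properties. By Proposition 2,

$$\mu\{g\mid D_{S_n}(g)>2^{-n}\}\le C_\ell2^{-n}.$$

By the Borel–Cantelli lemma, $D_{S_n}(g)\to0$ for $\mu$-almost all $g$. The argument applies equally to each $\rho_{g_0}$, so $\mu$ is a witness. □

For the measure $\rho_g$, and for $v\in\mathcal L^2_\rho(X)$ and $t>0$, define

$$\Phi(v)=\max_{f\in\mathcal H}\big(2\langle v,f-f_{\mathcal H}\rangle_\rho-\mathcal E_{\mathcal H}(f)\big),\qquad\Phi_t(v)=t^{-2}\Phi(tv).$$

**Lemma 4.** *For almost every $g$ there is a positive semidefinite operator $A$ on $\mathcal L^2_\rho(X)$, with trace at most $D(\rho_g)<\infty$, such that $\Phi_t(v)\to\langle Av,v\rangle_\rho$ as $t\to0$, uniformly on compact sets.*

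*Proof.* Let $E_1\subset E_2\subset\cdots$ be finite dimensional subspaces of $\mathcal C(X)$ with dense union. Let $N_n$ be the set of $g$ for which $v\mapsto\varphi(g+v)$, $v\in E_n$, has no second-order Taylor expansion at $0$. This is a Borel set. Indeed, the Taylor polynomial is unique, so the complement of $N_n$ is an injective projection of a Borel set.

Alexandrov's theorem [1] states that a convex function on a Euclidean space has such an expansion at almost every point. Hence a nondegenerate Gaussian measure on $E_n$ is a witness for $N_n$.

Take $g$ outside all the $N_n$ with $D=D(\rho_g)<\infty$. By (4),

$$0\le\Phi_t(v)\le2\pi D\|v\|_\rho^2 .$$

For $v\in\mathcal C(X)$ we have $\Phi(v)=\varphi(g+v)-\varphi(g)-2\langle v,f_{\mathcal H}\rangle_\rho$. Therefore $\Phi_t$ converges on $\bigcup E_n$ to a nonnegative quadratic form bounded by $2\pi D\|v\|_\rho^2$. This form defines $A$. The $\Phi_t$ are convex and uniformly bounded on balls, so they are uniformly Lipschitz on balls. The convergence thus extends to all $v$, uniformly on compact sets.

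Finally, let $v_1,\dots,v_N$ be orthonormal and put $w=\sum W(v_i)v_i$. Conditioning on the $W(v_i)$ in (3) and using Jensen's inequality gives $\mathbf E\,\Phi_t(w)\le D$. By Fatou's lemma, $\sum\langle Av_i,v_i\rangle_\rho\le D$. □

## 3. Proof of Theorem B

Fix $g$ for which Lemmas 3 and 4 hold, and write $\rho$ for $\rho_g$. Uniqueness of $f_{\mathcal H}$ follows from (4). For $f\in\mathcal H$ write $h=f-f_{\mathcal H}$.

Define $v_{m,n}$ by $\langle v_{m,n},h\rangle_\rho=\zeta_m(Q_nh)$. It lies in the range of $Q_n$, and for fixed $n$ its second moment is bounded in $m$. Expanding the squares gives

$$m\big(\mathcal E_{\mathbf z}(f)-\mathcal E_{\mathbf z}(f_{\mathcal H})\big)=m\mathcal E_{\mathcal H}(f)-2\sqrt m\,\langle v_{m,n},h\rangle_\rho+m\Delta_{\mathbf z}(h^2-2rS_nh).\tag{7}$$

*Step 1: the last term is negligible.* For $0<\eta<1/4$ put

$$\mathcal R_{m,n}=\sup_{f\in\mathcal H}\Big(m|\Delta_{\mathbf z}(h^2-2rS_nh)|-\eta m\mathcal E_{\mathcal H}(f)\Big)\ge0 .$$

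We claim that, for all $\varepsilon>0$,

$$\lim_{n\to\infty}\limsup_{m\to\infty}\operatorname{Prob}\{\mathcal R_{m,n}>\varepsilon\}=0.\tag{8}$$

We treat the two parts separately, allowing $\eta/2$ for each.

For $u_f=2rS_nh$, use Lemma 2 with $S=S_n$ and $b=2M$. This is allowed because $S_n^2\le S_n$. With probability at least $1-2e^{-q}$, the contribution of this part is at most

$$Cq\big(M^2D_{S_n}/\eta+M\beta(S_n(B))\big),$$

which tends to zero with $n$.

For $u_f=h^2$, let $T=\{f\mid\mathcal E_{\mathcal H}(f)\le\sigma\}$. Let $\omega(\sigma)$ be the supremum of $|h(x)|$ over $f\in T$ and $x$ in the support of $\rho_X$. Compactness of $\mathcal H$ and uniqueness of $f_{\mathcal H}$ imply that $\omega(\sigma)\to0$ as $\sigma\to0$. Use Lemma 2 on $T$, with $S=\mathrm{Id}$ and $b=2\omega(\sigma)$. With probability at least $1-2e^{-q}$, the contribution of $T$ is at most

$$Cq\big(\omega(\sigma)^2D(\rho)/\eta+\omega(\sigma)\beta(B)\big).$$

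The functions outside $T$ contribute nothing once $\sup_{f\in\mathcal H}|\Delta_{\mathbf z}(h^2)|\le\eta\sigma/2$. This event has probability tending to $1$, by the uniform law of large numbers on a compact subset of $\mathcal C(X)$.

Choosing $q$ large, and then $\sigma$ small and $n$ large, proves (8).

*Step 2: the perturbed maximum.* Put

$$\Xi_m=\sum_k\sqrt{a_k}\,\zeta_m(\phi_k)\phi_k .$$

Then $\mathbf E\|\Xi_m\|_\rho^2\le M^2\operatorname{tr}A$. Moreover, uniformly in $m$,

$$\mathbf E\|\Xi_m-A^{1/2}v_{m,n}\|_\rho^2\le M^2\sum_ka_k\|S_n\phi_k\|_\rho^2\longrightarrow0\qquad(n\to\infty).\tag{9}$$

For $w\in\mathcal L^2_\rho(X)$ and $|\lambda|<1/2$ define

$$F_m(w,\lambda)=\max_{f\in\mathcal H}\Big(2\sqrt m\,\langle w,h\rangle_\rho-m\big(\mathcal E_{\mathbf z}(f)-\mathcal E_{\mathbf z}(f_{\mathcal H})\big)-\lambda m\mathcal E_{\mathcal H}(f)\Big).$$

By (7),

$$G(1+\lambda+\eta)-\mathcal R_{m,n}\le F_m(w,\lambda)\le G(1+\lambda-\eta)+\mathcal R_{m,n},$$

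where

$$G(c)=\max_{f\in\mathcal H}\Big(2\sqrt m\,\langle v_{m,n}+w,h\rangle_\rho-cm\mathcal E_{\mathcal H}(f)\Big)=\frac1c\,\Phi_{1/(c\sqrt m)}(v_{m,n}+w).$$

For fixed $n$, the vectors $v_{m,n}$ are bounded in probability in a finite dimensional space. So Lemma 4 gives

$$G(c)=c^{-1}\|A^{1/2}(v_{m,n}+w)\|_\rho^2+o_P(1).$$

Let $m\to\infty$, then $n\to\infty$, then $\eta\to0$. By (8) and (9), for fixed $w$ and $\lambda$,

$$F_m(w,\lambda)=\frac{\|\Xi_m+A^{1/2}w\|_\rho^2}{1+\lambda}+o_P(1).\tag{10}$$

*Step 3: the maximizer.* We recover $f_{\mathbf z}$ from (10) by a convexity argument in the manner of [21]. Write $h_{\mathbf z}=f_{\mathbf z}-f_{\mathcal H}$. The function $f_{\mathbf z}$ attains $F_m(0,0)$. Hence

$$m\big(\mathcal E_{\mathbf z}(f_{\mathcal H})-\mathcal E_{\mathbf z}(f_{\mathbf z})\big)=F_m(0,0)=\|\Xi_m\|_\rho^2+o_P(1),$$

and

$$F_m(w,\lambda)\ge F_m(0,0)+2\sqrt m\,\langle w,h_{\mathbf z}\rangle_\rho-\lambda m\mathcal E_{\mathcal H}(f_{\mathbf z}).$$

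Take $w=0$ and $\lambda=\pm\varepsilon$. Then (10) yields

$$\frac{\|\Xi_m\|_\rho^2}{1+\varepsilon}+o_P(1)\le m\mathcal E_{\mathcal H}(f_{\mathbf z})\le\frac{\|\Xi_m\|_\rho^2}{1-\varepsilon}+o_P(1).$$

Letting $\varepsilon\to0$ proves the expansion of the sample error.

Next take $\lambda=0$ and replace $w$ by $\pm\varepsilon w$. With $\xi_m=\sqrt m\,h_{\mathbf z}-A^{1/2}\Xi_m$, we obtain

$$|\langle w,\xi_m\rangle_\rho|\le\tfrac\varepsilon2\langle Aw,w\rangle_\rho+o_P(1).$$

Since $\varepsilon$ is arbitrary and $Q_n$ has finite rank, $\|Q_n\xi_m\|_\rho=o_P(1)$ for each $n$. On the other hand, by (4),

$$\|S_n\xi_m\|_\rho\le\big(2\pi D_{S_n}\,m\mathcal E_{\mathcal H}(f_{\mathbf z})\big)^{1/2}+\|S_nA^{1/2}\|\,\|\Xi_m\|_\rho .$$

Here $D_{S_n}\to0$, and $\|S_nA^{1/2}\|\to0$ because $A^{1/2}$ is compact. The random factors are bounded in probability. Thus $\|\xi_m\|_\rho=o_P(1)$, which is the expansion of $f_{\mathbf z}$.

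*Step 4: the consequences.* The vector $\Xi_m$ is a normalized sum of independent, identically distributed, centered, square integrable vectors. By the central limit theorem in Hilbert space it converges in law to a Gaussian vector $\Xi$, with $\mathbf E\|\Xi\|_\rho^2=d$. The two limit laws are those of $A^{1/2}\Xi$ and $\|\Xi\|_\rho^2$.

By (5), both $m\mathcal E_{\mathcal H}(f_{\mathbf z})$ and $m(\mathcal E_{\mathbf z}(f_{\mathcal H})-\mathcal E_{\mathbf z}(f_{\mathbf z}))$ are uniformly integrable. So the mean of each tends to $d$. Adding the two means, and using $\mathbf E\,\mathcal E_{\mathbf z}(f_{\mathcal H})=\mathcal E(f_{\mathcal H})$, gives the last formula. □

# Chapter III: The Critical Exponent

## 1. Rates below the threshold

For $\ell\le1/2$, classical chaining gives the rate $m^{-\ell}$ for every $\rho$, up to a logarithm; see [22]. We treat the remaining range.

**Theorem C.** *Assume (1) with $1/2<\ell\le1$, and let $\rho$ be given. For almost every $g$, the measure $\rho_g$ satisfies $\mathbf E\,\mathcal E_{\mathcal H}(f_{\mathbf z})=O(m^{-\alpha})$ for all $\alpha<\ell$.*

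Proposition 1 no longer applies in the uniform norm. We apply it in a weaker norm, in which perturbations that are almost orthogonal to $B$ count as small.

*Proof.* Null sets are closed under countable unions, so we may fix $0<\alpha<\ell$. Choose $\kappa$ with $1<\kappa<2\ell$ and $\kappa-1<\ell-\alpha$. Write $\psi_g$ for $\psi_{\mathrm{Id},g}$, with $\nu=\rho_X$ and $V=\mathcal E$. Constants may now depend on $B$, $\ell$ and $\alpha$.

*Step 1: a weaker norm.* Put $p(h)=\sup_{f\in B}|\langle h,f\rangle_\rho|$.

The duality theorem of Artstein, Milman and Szarek [2] states that $e_{bk}(T^*)\le a\,e_k(T)$, with universal $a$ and $b$, for every operator $T$ with values in a Hilbert space. Apply it to the map into $\mathcal L^2_\rho(X)$ from the space with unit ball $B$. It shows that the unit ball of $\mathcal L^2_\rho(X)$ has entropy numbers $O(k^{-\ell})$ for $p$. First cover $B$ by $\mathcal L^2_\rho$ balls, and then cover each of these by $p$-balls. We find that $B$ has entropy numbers $O(k^{-2\ell})$ for $p$.

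Fix $j\ge1$, put $n=2^j$, and define on $\mathcal C(X)$ the seminorm

$$\|h\|_*=\inf_{h_1\in\mathcal C(X)}\big(\|h_1\|_\infty+n^\ell p(h-h_1)\big).$$

Let $\mathbb F$ be the associated Banach space, obtained by quotient and completion. Since $p\le\max\{R,1\}\|\ \|_*$, the seminorm $p$ and the pairings with elements of $B$ extend to $\mathbb F$. The displayed formula remains valid there by continuity. In $\mathbb F$,

$$e_k(B)\le C\min\{k^{-\ell},n^\ell k^{-2\ell}\}\le Cn^{\kappa-\ell}k^{-\kappa}.$$

*Step 2: the perturbation.* Proposition 1 gives a random $\tilde g\in\mathbb F$ with $\mathbf E\|\tilde g\|_*\le j^{-2}$, whose law is $Cj^2n^{\kappa-\ell}$-regular along $B$. The proof of Proposition 2 uses $g$ only through its pairings with $\mathcal H$. Hence

$$\mathbf E\,\psi_{\tilde g}(1/n)\le Cj^2n^{\kappa-1-\ell}.$$

Let $g_j$ be the first element of a fixed dense sequence in $\mathcal C(X)$ such that

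$$\|g_j\|_\infty+n^\ell p(\tilde g-g_j)\le\|\tilde g\|_*+j^{-2}.$$

Then $\mathbf E\|g_j\|_\infty\le2j^{-2}$. Also $|\psi_{g_j}-\psi_{\tilde g}|\le4p(\tilde g-g_j)$, so

$$\mathbf E\,\psi_{g_j}(2^{-j})\le Cj^2\,2^{j(\kappa-1-\ell)}.$$

This holds for every continuous $V$, with the same $C$.

Take the $g_j$ independent and put $g=\sum g_j$. Conditioning on the other summands shows that, for every $g_0$,

$$\mathbf E\sum_j2^{j\alpha}\psi_{g_0+g}(2^{-j})<\infty .$$

So the law of $g$ is a witness, and for almost every $g$ we have $\psi_g(2^{-j})=O(2^{-j\alpha})$.

Now $\psi_g$ is nondecreasing. Also $\psi_g(t)\le2\sqrt t\,\mathbf E\sup_BW$, and this expectation is finite by Dudley's entropy bound, because $\ell>1/2$. Therefore, for almost every $g$, there is $C_g$ such that, for all $m$,

$$\psi_g(t)\le C_gm^{1-\alpha}\,t\qquad(t\ge1/m).$$

*Step 3: the sample error.* Fix such a $g$. Let $T\subset\mathcal H$ be a $3Rm^{-\ell}$-net which contains $f_{\mathcal H}$ and has at most $2^m$ points. Since $e_k(T)=0$ for $k>m$,

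$$\beta(T)\le Rm^{1-\ell}(1+\log_2m).$$

Apply Lemma 2 on $T$ to the functions $u_f$ used for Theorem A, with $D=C_gm^{1-\alpha}$, $t_0=1/m$ and $\eta=1/2$. Replacing $f_{\mathbf z}$ by a nearest point of $T$ changes $\mathcal E$ and $\mathcal E_{\mathbf z}$ by at most $6MRm^{-\ell}$. We conclude that, with probability at least $1-2e^{-q}$, the sample error is at most $C'_gqm^{-\alpha}$. Integrate over $q$. □

## 2. The exponent cannot be improved

**Theorem D.** *Let $1/2<\ell\le1$. There are a compact metric space $X$, a body $B$ satisfying (1) for some $R$, and a measure $\rho$ with the following property. Let $\mathcal H=B$, and let $\hat f_m:Z^m\to\mathcal H$ be any measurable maps. Then the set of $g$ for which $\rho_g$ satisfies*

$$\limsup_{m\to\infty}\ m^\ell\,\mathbf E\,\mathcal E_{\mathcal H}(\hat f_m(\mathbf z))=\infty$$

*is not contained in a null set.*

In particular, Theorems A and B fail at $\ell=1$, even for convex $\mathcal H$.

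*Proof.* Let $X=\{0,1\}^{\mathbb N}$, and let $\rho_X$ be the uniform product measure. Let $y$ be independent of $x$, with density $\cos^2(\pi y/2)$ on $[-1,1]$.

For a word $w$ of length $j\ge0$, let $\chi_w(x)$ equal $(-1)^{x_{j+1}}$ if $x$ begins with $w$, and $0$ otherwise. These functions are continuous and orthogonal. Write $f_w=2^j\langle f,\chi_w\rangle_\rho$ for the coefficients of a function $f$. Put $c_j=2^{-j\ell}$ and

$$B=\Big\{\sum_wf_w\chi_w\ \Big|\ |f_w|\le c_{|w|}\Big\}.$$

Discard the levels $j>J$, and round the coefficients at each level $j\le J$ to multiples of $c_J2^{j-J}$. This uses $O(2^J)$ bits and makes a uniform error $O(c_J)$. So (1) holds.

The regression function of $\rho_g$ is $g$. By orthogonality,

$$\mathcal E_{\mathcal H}(f)=\sum_w2^{-|w|}\Big((f_w-g_w)^2-\min_{|c|\le c_{|w|}}(c-g_w)^2\Big).$$

Every term is nonnegative. If $|w|=j$, $|g_w|\ge c_j$ and $f_wg_w\le0$, then the term is at least $2^{-j}c_j|g_w|$.

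Suppose the set in the statement lies in a null set $N$ with witness $\mu$. After conditioning, we may assume that $\mu$ is carried by a compact set $K$. By equicontinuity, there are $b_j\ge c_j$ tending to zero such that $|g_w|\le b_{|w|}$ for all $g\in K$. Choose an infinite set $\mathcal J$ of levels with $\sum_{j\in\mathcal J}b_j<\infty$. With independent random signs $\epsilon_w$, put

$$g_0=\sum_{j\in\mathcal J}2b_j\sum_{|w|=j}\epsilon_w\chi_w\in\mathcal C(X).$$

For $g\in K$ and $|w|=j\in\mathcal J$, the coefficient $(g_0+g)_w$ has sign $\epsilon_w$ and modulus at least $b_j$.

We now use Assouad's argument. The derivative of the square root of the noise density has squared $L^2$ norm $\pi^2/4$. Changing one sign $\epsilon_w$ shifts the regression function by $4b_j$ on a set of measure $2^{-j}$. So the densities $p,p'$ of one example before and after the change satisfy

$$\int(\sqrt p-\sqrt{p'})^2\le4\pi^2b_j^22^{-j}.$$

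For samples of size $m_j=\lfloor2^j/(16\pi^2b_j^2)\rfloor$, the total variation distance is then at most $1/2$. Hence $(\hat f_{m_j})_w\epsilon_w\le0$ has probability at least $1/4$, on average over $\epsilon_w$.

Let $Y_j(g_0,g)\in[0,1]$ be the expected fraction of words of length $j$ for which this happens under $\rho_{g_0+g}$. Draw $g$ from $\mu$, independently of $g_0$. The mean of $Y_j$ is at least $1/4$, so $\operatorname{Prob}\{Y_j\ge1/8\}\ge1/8$. Therefore, with probability at least $1/8$, we have $Y_j\ge1/8$ for infinitely many $j\in\mathcal J$. Along these $j$,

$$m_j^\ell\,\mathbf E\,\mathcal E_{\mathcal H}(\hat f_{m_j})\ge m_j^\ell c_jb_j/8\ge c\,b_j^{1-2\ell}\longrightarrow\infty,$$

where $c>0$ is a constant. By Fubini's theorem, $\mu(N-g_0)\ge1/8$ for some $g_0$. This is a contradiction. □

## 3. Final remarks

**Remark 3.** Propositions 1 and 2 do not use the form of the least squares error. If one varies the density of the examples instead of the regression function, they apply to other error functions, a direction proposed in Remark 15 of Chapter I of [8].

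**Corollary 1.** *Let $Z$ be a compact metric space with a Borel probability measure $\nu$. Let $\mathcal F$ be a nonempty closed subset of a body in $\mathcal C(Z)$ satisfying (1) with $\ell>1$. For strictly positive $p\in\mathcal C(Z)$, let $\rho$ be the normalization of $p\nu$, and let $u_{\mathbf z}$ minimize the empirical mean over $\mathcal F$. Then, for almost every such $p$,*

$$\mathbf E\int u_{\mathbf z}\,d\rho-\min_{u\in\mathcal F}\int u\,d\rho=O(1/m).$$

*Proof.* Apply Propositions 1 and 2 with $X=Z$, $\mathcal H=\mathcal F$, $V=0$ and $g=-p/2$. Translating $g$ only changes $V$. So $D_{\mathrm{Id}}(g)<\infty$ for almost every $p$.

The function $U_g$ is $\int p\,d\nu$ times the excess of $\int u\,d\rho$ over its minimum. Let $u_0$ be a minimizer. Since $d\rho/d\nu$ is bounded, Lemma 2 applies to the functions $u-u_0$. Take $\eta\le1/(2\int p\,d\nu)$ and conclude as in Theorem A(i). □

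For instance, the corollary applies to maximum likelihood on a smooth compact domain of $\mathbb R^n$, in any closed family whose log-densities are bounded in $H^s$ with $s>n$.

**Remark 4.** Our hypothesis concerns the entropy of a convex set containing $\mathcal H$. We make no claim when only $\mathcal H$ itself has small entropy. Also, $f_{\mathbf z}$ is a global minimizer, and we have not addressed the cost of finding it.

**Remark 5.** We do not know whether the loss $m^{\ell-\alpha}$ in Theorem C can always be reduced to a power of $\ln m$. By Theorem D it cannot be removed entirely.
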